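\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sp}{\mathcal{S}_+}

\title{\bf Order-Optimal Simultaneous Topology Estimation and Synchronization of Fully Actuated Networks with Time-varying Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how accurately the time-varying topology of a network can be estimated while the network is kept synchronized within a given tolerance and input budget. The network has $N$ fully actuated scalar agents with known Lipschitz dynamics, in-degrees at most $s$ with $2\le s<N$, and bounded weights with bounded derivatives. Disturbances and measurement noise are bounded. The result holds when the input budget dominates the coupling, one edge of full weight is visible above the disturbance, and the disturbance bound covers the effect of the noise on the vector field. A decentralized scheme attains the optimal order from every initial state. No deterministic centralized scheme has a better order, even if the weights are known to be nonnegative. Without disturbances and noise, the same design gives exponential synchronization and an arbitrarily small estimation error with fixed gains.
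\end{abstract}

\section{Introduction}

Robot teams, sensor networks and populations of cells are driven by interactions that are seldom known and that change during operation. These interactions can be observed only through the disagreement between agents, which is what a synchronizing controller removes. Estimating the topology and synchronizing the network therefore compete, and a designer needs to know how much of one must be given up for the other.

For constant weights, both tasks have been addressed by making the network track an excited auxiliary network \cite{restrepo}, recently also for signed graphs \cite{signed,razaq}. Switching topologies with known switching instants are identified in \cite{open} from excitation accumulated within each mode. For drifting weights and partial noisy measurements, \cite{peng} gives ultimate error bounds that are conditional on excitation and contraction assumptions. Sparsity of the graph has been exploited through compressed sensing \cite{sanandaji,materassi}. Limits of worst-case identification under bounded disturbances are classical for linear input--output models \cite{tse}, including slowly varying ones \cite{zames,lywang}.

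The closest work is that of Wang, Restrepo and Dimarogonas \cite{source}. For a connected network whose weights and weight derivatives are bounded, their main result (Proposition~2) states semiglobal stability and ultimate boundedness of the estimation and synchronization errors. Their simulations suggest that one error can be reduced only at the expense of the other. To our knowledge, neither \cite{source} nor later work determines which pairs of errors can be achieved.

This paper answers that question, up to absolute constants. Let $w_d$ and $w_d'$ bound the weights and their derivatives, $s$ the in-degrees, $D$ the disturbances and $\eta$ the noise. Let $\varepsilon$ be the synchronization tolerance and $U$ the input budget. For fully actuated scalar agents with known Lipschitz dynamics and $2\le s<N$, in the regime \eqref{regime} below, the smallest ultimate estimation error that a deterministic scheme can guarantee is of order $\sqrt N\min\{\sqrt s\,w_d,\Phi\}$, where
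\begin{gather}
\Phi:=\frac{D}{\varepsilon}+\Big(\frac{\Lambda D}{U}\Big)^{1/2}
+\Big(\frac{\Lambda^2\eta}{U}\Big)^{1/3}+\Big(\frac{\Lambda\eta}{\varepsilon}\Big)^{1/2},\label{Phi}\\
\Lambda:=w_d'\,s^{3/2}\ln(\e N/s).\nonumber
\end{gather}
The upper bound is global, needs no connectivity, and uses no communication during operation. The lower bound holds against centralized schemes that adapt their excitation to the data. In the setting of \cite{source}, where $D=\eta=0$, we obtain exact synchronization with any prescribed estimation accuracy. The trade-off is thus caused by the perturbations, and not by the time variation alone.

Section~\ref{sec:pre} defines the problem. Section~\ref{sec:upper} gives the scheme and its error bounds. Section~\ref{sec:lower} proves the lower bound and the main theorem. Section~\ref{sec:ex} works out special cases, and Section~\ref{sec:conc} lists what remains open.

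\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
The Euclidean, sum and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The map $\Pi_s$ keeps $s$ entries of largest modulus, with ties broken by index, and sets the others to zero. We write $[q]:=\{1,\dots,q\}$, $\mathbf 1$ for the vector of ones and $\mathbf e_j$ for the $j$th unit vector. The incidence matrix of the complete directed graph is $\bar E$, so that $\|\bar E^\top x\|_\infty=\max_{i,j}|x_i-x_j|$.

\subsection{Model and problem formulation}
Consider $N\ge3$ agents with states $x_i\in\mathbb R$ and measurements $y_i$,
\begin{equation}\label{model}
\begin{aligned}
\dot x_i&=f_i(x_i)-\sum_{j\ne i}w_{ij}(t)(x_i-x_j)+u_i+d_i(t),\\
y_i&=x_i+n_i(t).
\end{aligned}
\end{equation}
The coupling strength of \cite{source} is absorbed in the weights. Let $w_i:=(w_{ij})_{j\ne i}$, let $w$ stack all the $w_i$, and let $z:=\bar E^\top x$. Fix an integer $2\le s\le N-1$ and constants $w_d,w_d'>0$ and $D,\eta,L_f\ge0$.

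\begin{assumption}\label{a1}
Each $f_i$ is known and globally Lipschitz with constant $L_f$.
\end{assumption}
\begin{assumption}\label{a2}
Each $w_{ij}$ is Lipschitz, with $|w_{ij}|\le w_d$ and, almost everywhere, $|\dot w_{ij}|\le w_d'$. Each $w_i(t)$ is $s$-sparse for all $t$.
\end{assumption}
\begin{assumption}\label{a3}
The signals $d_i,n_i$ are measurable, and $|d_i(t)|\le D$, $|n_i(t)|\le\eta$ for all $t$.
\end{assumption}

\begin{remark}
For $s=N-1$ and $D=\eta=0$, these assumptions follow from those of \cite{source}. Edges may appear and disappear, weights may have either sign, and the graph may be disconnected.
\end{remark}

Put $B:=sw_d$ and $L:=\sqrt s\,w_d'$. A Lipschitz function has zero derivative almost everywhere on its zero set. Hence $\dot w_i$ is $s$-sparse almost everywhere, and
\begin{equation}\label{norms}
\|w_i\|_1\le B,\qquad \|\dot w_i\|\le L,\qquad \|\dot w_i\|_1\le\sqrt s\,L .
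\end{equation}

A \emph{scenario} is a tuple $(x(0),w,d,n)$ that satisfies Assumptions~\ref{a2} and~\ref{a3}. A \emph{scheme} is a deterministic causal map from $y$ to an input $u$ and an estimate $\hat w$. We require only that it be well posed: on every finite horizon, for every $x(0)$ and all bounded measurable $w,d,n$, the closed loop has exactly one solution. Let $\tilde w:=w-\hat w$, and let
\[
v_i:=u_i+f_i(y_i)
\]
be the input that remains after the internal dynamics are compensated. Only differences between the $v_i$ are charged, so a common motion of the network is free.

\begin{definition}
Let $\varepsilon,U>0$. A scheme \emph{achieves} $(\varepsilon,U,E)$ if, in every scenario,
\begin{gather*}
\limsup_{t\to\infty}\|z\|_\infty\le\varepsilon,\qquad
\limsup_{t\to\infty}\|\bar E^\top v\|_\infty\le U,\\
\limsup_{t\to\infty}\|\tilde w\|\le E .
\end{gather*}
The infimum of such $E$ over all schemes is $E^*(\varepsilon,U)$.
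\end{definition}

We determine $E^*$ in the regime
\begin{equation}\label{regime}
(B+L_f)\eta\le D\le \frac{w_d\,\varepsilon}{10},\qquad B\varepsilon\le \frac U{10}.
\end{equation}
The first inequality says that $D$ covers the effect of an agent's measurement error on its own vector field. The second says that one edge of full weight is visible above the disturbance. The third says that the input dominates the coupling inside the tolerance band. Since $s\ge2$, they imply
\begin{equation}\label{cons}
\eta\le D/B\le\varepsilon/20,\qquad D\le U/200 .
\end{equation}

\section{Decentralized estimation of time-varying weights}\label{sec:upper}

The results of this section do not require \eqref{regime}.

\subsection{Control design and weight update law}
The network is probed with $2P$ sign patterns $p_1,\dots,p_{2P}\in\{-1,1\}^N$. For each agent, define $A_i\in\mathbb R^{P\times(N-1)}$ by
\[
[A_i]_{kj}:=\frac{p_{2k-1,i}\,p_{2k-1,j}-p_{2k,i}\,p_{2k,j}}{\sqrt{2P}},\quad j\ne i .
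\]

\begin{lemma}\label{lem:rip}
There is an absolute constant $C_0\ge1$ such that, for $P=\lceil C_0s\ln(\e N/s)\rceil$, independent uniform signs satisfy the following with probability at least $1/2$. For all $i$ and all $3s$-sparse $\xi$,
\begin{equation}\label{rip}
\tfrac34\|\xi\|^2\le\|A_i\xi\|^2\le\tfrac54\|\xi\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
We use \cite[Theorem~9.2]{fr} in the following form. Let $\sqrt P A$ be a $P\times N'$ matrix with independent entries of mean zero and variance one, bounded by $\sqrt2$. Then $A$ satisfies \eqref{rip} on $s'$-sparse vectors with probability at least $1-\pi$, provided that $P\ge C(s'\ln(\e N'/s')+\ln(2/\pi))$, where $C$ is absolute.

For fixed $i$, the products $p_{\ell,i}p_{\ell,j}$, $j\ne i$, are independent uniform signs, so $\sqrt PA_i$ is such a matrix. Take $N'=N-1$, $s'=\min\{3s,N'\}$ and $\pi=1/(2N)$. Then $s'\ln(\e N'/s')\le3s\ln(\e N/s)$ and $\ln(4N)\le2s\ln(\e N/s)$. A union bound over $i$ completes the proof.
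\end{proof}

Fix patterns that satisfy \eqref{rip}. Divide time into \emph{scans} $[t_m,t_{m+1})$, $m\ge1$, with $t_1=0$. Scan $m$ has an amplitude $a_m$, a gain $K_m$, and $2P$ consecutive slots of length $h_m$. Its length is $T_m:=2Ph_m$. On its $\ell$th slot $[\tau,\tau+h_m)$, set
\[
\hat x(t):=x_0(t)\mathbf 1+\frac{a_m}2\,\varphi(t)\,p_\ell,\quad
\varphi(t):=1-\Big|\frac{2(t-\tau)}{h_m}-1\Big| .
\]
Here $x_0$ is any $C^1$ trajectory known to all agents, for instance zero. The signal $\hat x$ is continuous, and $\dot{\hat x}$ denotes its right derivative. The control input is
\begin{equation}\label{control}
u_i=-f_i(y_i)+\dot{\hat x}_i-K_m(y_i-\hat x_i).
\end{equation}
Agent $i$ records one number per slot,
\[
r_{i,\ell}:=\frac1{h_m}\Big(y_i(\tau+h_m)-y_i(\tau)-\int_\tau^{\tau+h_m}v_i\,dt\Big),
\]
and at the end of the scan forms $o_i\in\mathbb R^P$ with entries
\[
o_{i,k}:=\frac{4\,(p_{2k-1,i}\,r_{i,2k-1}-p_{2k,i}\,r_{i,2k})}{a_m\sqrt{2P}} .
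\]
The estimate starts at zero, is held constant during each scan, and is updated by
\begin{equation}\label{update}
\hat w_i(t_{m+1})=\Pi_s\big(\hat w_i(t_m)+A_i^\top(o_i-A_i\hat w_i(t_m))\big).
\end{equation}
On finite horizons the closed loop is globally Lipschitz in $x$, so the scheme is well posed. Each agent uses its own measurement, a common clock and data stored in advance.

\begin{remark}
Tracking an auxiliary signal follows \cite{restrepo,source}. The law \eqref{update} is one step of iterative hard thresholding \cite{iht}, and thresholding iterations have been used to track moving sparse vectors in \cite{balavoine}. The slots are paired to cancel the weighted degree $\sum_jw_{ij}$, which can drift $\sqrt s$ times faster than the bound $L$ on $\|\dot w_i\|$.
\end{remark}

\subsection{Error bounds}
Let $\tilde x:=x-\hat x$, let $X_m$ be the maximum of $\|\tilde x\|_\infty$ on $[t_m,t_{m+1}]$, and let $E_m:=\max_i\|\tilde w_i(t_m)\|$. Define
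\begin{align*}
\beta_m&:=2\eta+2(D+L_f\eta+Ba_m)/K_m,\\
\nu_m&:=D+L_f\eta+2\eta/h_m+2BX_m .
\end{align*}

\begin{lemma}\label{lem:scan}
Let Assumptions~\ref{a1}--\ref{a3} hold and $K_m\ge4B$. During scan $m$, with $\kappa(t):=\e^{-K_m(t-t_m)/2}$,
\begin{align}
\|\tilde x(t)\|_\infty&\le\kappa(t)\|\tilde x(t_m)\|_\infty+(1-\kappa(t))\beta_m,\label{s1}\\
\|z(t)\|_\infty&\le a_m+2X_m,\label{s2}\\
\|\bar E^\top v(t)\|_\infty&\le2a_m/h_m+2K_m(X_m+\eta),\label{s3}\\
\|\tilde w_i(t)\|&\le E_m+LT_m .\label{s4}
\end{align}
Moreover,
\begin{equation}\label{s5}
E_{m+1}\le\tfrac12E_m+14\nu_m/a_m+5LT_m .
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $m$ from $a,h,K,T,\beta,\nu$. We have $\|\bar E^\top\hat x\|_\infty\le a$ and $\|\bar E^\top\dot{\hat x}\|_\infty\le2a/h$. By \eqref{model} and \eqref{control},
\begin{align*}
\dot{\tilde x}_i={}&-K(\tilde x_i+n_i)+f_i(x_i)-f_i(y_i)+d_i\\
&+\textstyle\sum_jw_{ij}(\tilde x_j-\tilde x_i+\hat x_j-\hat x_i).
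\end{align*}
Therefore, almost everywhere,
\begin{align*}
\tfrac d{dt}\|\tilde x\|_\infty&\le-(K-2B)\|\tilde x\|_\infty+K\eta+D+L_f\eta+Ba\\
&\le-\tfrac K2(\|\tilde x\|_\infty-\beta),
\end{align*}
which gives \eqref{s1}. The bounds \eqref{s2} and \eqref{s3} follow from $x=\hat x+\tilde x$ and $v=\dot{\hat x}-K(\tilde x+n)$, and \eqref{s4} follows from \eqref{norms}.

Fix $i$. Let $\bar w^\ell:=\frac2h\int\varphi\,w_i\,dt$, integrated over slot $\ell$. This is an average of $w_i$, because $\varphi$ has mean $1/2$. Integrating \eqref{model} over the slot gives
\[
\Big|r_{i,\ell}-\frac a4\sum_{j\ne i}\bar w^\ell_j(p_{\ell,j}-p_{\ell,i})\Big|\le\nu .
\]
Since $p_{\ell,i}^2=1$, it follows that $o_{i,k}=[A_i\bar w^{2k}]_k+\Delta_k'+\Delta_k''$, where $|\Delta_k'|\le8\nu/(a\sqrt{2P})$ and
\[
\Delta_k''=\frac1{\sqrt{2P}}\sum_{j\ne i}(\bar w^{2k-1}_j-\bar w^{2k}_j)(p_{2k-1,i}\,p_{2k-1,j}-1).
\]
Thus $\|\Delta'\|\le6\nu/a$. By \eqref{norms}, $\|\bar w^{2k-1}-\bar w^{2k}\|_1\le\sqrt sLh$. As $P\ge s$, this gives $\|\Delta''\|\le\sqrt{2s}\,Lh\le LT/\sqrt2$.

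Put $w^+:=w_i(t_{m+1})$. By Fubini's theorem,
\[
\bar w^{2k}=w^+-\int_{t_m}^{t_{m+1}}\sigma_k(t)\dot w_i(t)\,dt ,
\]
where $\sigma_k(t)\in[0,1]$ is the mass of the averaging kernel of slot $2k$ before time $t$. Hence the vector with entries $[A_i(\bar w^{2k}-w^+)]_k$ equals $-\int\operatorname{diag}(\sigma_k(t))A_i\dot w_i(t)\,dt$. Since $\dot w_i$ is $s$-sparse, \eqref{rip} bounds its norm by $\frac{\sqrt5}2LT$. Altogether,
\begin{equation}\label{data}
o_i=A_iw^++\Delta,\qquad\|\Delta\|\le6\nu/a+2LT .
\end{equation}

The rest is the usual thresholding argument. Let $\check w$ be the argument of $\Pi_s$ in \eqref{update}, and let $S$ be the union of the supports of $w^+$ and $\hat w_i(t_{m+1})$. A subscript $S$ sets the entries outside $S$ to zero. Since $\hat w_i(t_{m+1})$ is a best $s$-sparse approximation of $\check w$, it is at least as close to $\check w_S$ as $w^+$ is. So $\|\tilde w_i(t_{m+1})\|\le2\|(\check w-w^+)_S\|$. Furthermore,
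\[
\check w-w^+=(I-A_i^\top A_i)(\hat w_i(t_m)-w^+)+A_i^\top\Delta .
\]
The set $S$ and the support of $\hat w_i(t_m)$ have at most $3s$ elements together, so \eqref{rip} yields
\[
\|\tilde w_i(t_{m+1})\|\le\tfrac12(E_m+LT)+\sqrt5\,\|\Delta\| .
\]
With \eqref{data}, this proves \eqref{s5}.
\end{proof}

\begin{proposition}\label{prop:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold. Use constant parameters $a,h>0$ and $K\ge4B$, and let $\beta$ be the constant value of $\beta_m$. Then, for every initial state,
\begin{align*}
\limsup\|z\|_\infty&\le a+2\beta,\\
\limsup\|\bar E^\top v\|_\infty&\le2a/h+2K(\beta+\eta),\\
\limsup\max_i\|\tilde w_i\|&\le28\nu/a+22LPh,
\end{align*}
where $\nu:=D+L_f\eta+2\eta/h+2B\beta$.
\end{proposition}
\begin{proof}
By \eqref{s1}, $\limsup X_m\le\beta$. Then \eqref{s5} gives $\limsup E_m\le28\nu/a+10LT$ with $T=2Ph$. Apply \eqref{s2}--\eqref{s4}.
\end{proof}

The next result covers the unperturbed setting of \cite{source}.

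\begin{corollary}\label{cor}
Let Assumptions~\ref{a1} and \ref{a2} hold and $D=\eta=0$. Fix $a,h,K>0$ and put $T:=2Ph$. The following holds for every initial state.

(i) Let $K_m=K\ge4B$, $h_m=h$ and $a_m=a\lambda^m$, with $\lambda:=\max\{1/2,\e^{-KT/4}\}$. Then $z$ and $\bar E^\top v$ tend to zero exponentially, and
\[
\limsup\max_i\|\tilde w_i\|\le336B^2/K+22LPh .
\]

(ii) Let $K_m=mK$, $h_m=h/m$ and $a_m=a/m^2$. Then $z$, $\bar E^\top v$ and $\tilde w$ all tend to zero exponentially.
\end{corollary}
\begin{proof}
Put $\kappa:=\e^{-KT/2}$ and $\xi_m:=\|\tilde x(t_m)\|_\infty$. Whenever $K_m\ge4B$, \eqref{s1} gives $\xi_{m+1}\le\kappa\xi_m+(1-\kappa)\beta_m$ and $X_m\le\max\{\xi_m,\beta_m\}$, where $\beta_m=2Ba_m/K_m$.

(i) Since $\kappa\le\lambda^2$,
\[
\limsup\frac{X_m}{a_m}\le\frac{2B}K\,\frac{1-\kappa}{\lambda-\kappa}\le\frac{2B}K\,\frac{1+\lambda}\lambda\le\frac{6B}K .
\]
Insert this in \eqref{s2}--\eqref{s5}, with $\nu_m=2BX_m$.

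(ii) Here $K_m\ge4B$ for large $m$, and $\beta_m=O(m^{-3})$. Thus $X_m=O(m^{-3})$, and \eqref{s5} gives $E_m=O(1/m)$. By \eqref{s2}--\eqref{s4}, all three signals are $O(1/m)$ during scan $m$. Finally, $t_{m+1}=T\sum_{j\le m}1/j$ diverges and is at most $T(1+\ln m)$. So $1/m\le\e^{1-t/T}$ during scan $m$.
\end{proof}

\begin{remark}
Part (i) replaces the semiglobal boundedness in \cite[Proposition~2]{source} by global, exact synchronization with any prescribed estimation accuracy. Part (ii) uses an unbounded gain and probing frequency, an idea taken from unbiased extremum seeking \cite{yilmaz}. The next section shows that exact estimation is impossible when $D>0$ and \eqref{regime} holds.
\end{remark}

\section{The limit of simultaneous estimation and synchronization}\label{sec:lower}

The lower bound lets many different sets of edges grow at the largest permitted rate, while a disturbance or a noise keeps their measurements identical. The scheme may adapt its excitation to the data. Moreover, the nonnegative sparse vectors form a set that is neither convex nor balanced, so the usual comparison with a single nominal plant (cf.\ \cite{tse}) is not available. We instead maintain a large set of candidate networks, and use Lemma~\ref{lem:ent} in the Appendix to limit how fast any excitation can shrink it. Throughout this section, Assumption~\ref{a1} and \eqref{regime} hold.

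\subsection{Design of indistinguishable networks}
Call agents $1,\dots,\lceil N/2\rceil$ \emph{sources}, and the other $\lfloor N/2\rfloor\ge N/3$ agents \emph{receivers}. Define background weights by $w^0_{i1}:=\omega$ for $i\ne1$, and $w^0_{ij}:=0$ otherwise. Here $\omega:=w_d/2$ if $s\ge3$, and $\omega:=0$ if $s=2$. Let $\Sp$ be the set of scenarios with $x(0)=0$ and $w(t)\ge w^0$ entrywise for all $t$. In $\Sp$ the weights are nonnegative and, for $s\ge3$, the graph always contains a fixed directed spanning tree.

Fix a scheme that achieves $(\varepsilon,U,E)$ on $\Sp$, and fix $E'>E$. The first lemma turns the asymptotic guarantees into bounds at finite times. It is the locking-sequence argument of \cite{blum}.

\begin{lemma}\label{lem:lock}
There is a scenario of $\Sp$ on some interval $[0,t_0]$, with $w(t_0)=w^0$ and $n(t_0)=0$, all of whose continuations in $\Sp$ satisfy, for $t\ge t_0$,
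\begin{equation}\label{lock}
\|z(t)\|_\infty\le2\varepsilon,\ \ \|\bar E^\top v(t)\|_\infty\le2U,\ \ \|\tilde w(t)\|\le E'.
\end{equation}
\end{lemma}
\begin{proof}
Say that a scenario on $[0,t_0]$ is at rest if $w(t_0)=w^0$ and $n(t_0)=0$. If the lemma fails, every scenario of $\Sp$ at rest can be continued to a time at which \eqref{lock} fails. After that time, put $d=n=0$ and move $w$ linearly to $w^0$, slowly enough for Assumption~\ref{a2} and over at least one time unit. No support is enlarged, so we obtain a longer scenario of $\Sp$ at rest. By causality and uniqueness, the earlier violations remain. Iterating produces one scenario on $[0,\infty)$ that violates \eqref{lock} at arbitrarily large times, a contradiction.
\end{proof}

Fix this scenario on $[0,t_0]$. Put $k:=\max\{1,\lfloor s/4\rfloor\}$ and $q:=\lfloor\lceil N/2\rceil/k\rfloor$. Then $s/7\le k\le s/2$ and $q\ge\max\{2,N/(2s)\}$. Consequently $\ln(\e N/s)\le\ln(2\e q)\le3.5\ln q$, and
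\begin{equation}\label{kq}
k\ln q\ge s\ln(\e N/s)/25 .
\end{equation}
Choose $k$ disjoint groups of $q$ sources each.

Fix a receiver $i$, which we omit from the notation, and let $\zeta(t):=(y_j(t)-y_i(t))_{j\ne i}$. In each group, let $j^*$ maximize $|\zeta_j(t_0)|$. For each $j$ in that group, define
\[
\chi_j:=\mathbf e_j+\Big(1-\frac{\zeta_j(t_0)}{\zeta_{j^*}(t_0)}\Big)\mathbf e_{j^*},
\]
where $0/0$ is read as $1$. These vectors are $2$-sparse, have entries in $[0,2]$, and satisfy $\|\chi_j\|_1\le3$. Two distinct ones are at distance at least $1$. Within a group, $\chi_j^\top\zeta(t_0)=\zeta_{j^*}(t_0)$ for all $j$.

A \emph{candidate} $J\in[q]^k$ selects one source in each group. Let $\psi_J$ be the sum of the $k$ selected vectors $\chi_j$. Then
\begin{equation}\label{flat}
\psi_J^\top\zeta(t_0)\ \text{ does not depend on }J .
\end{equation}
Given $0<\alpha\le w_d/4$, let $\theta$ increase linearly from $0$ at $t_0$ to $1$ at $t_f:=t_0+2\alpha/w_d'$. Candidate $J$ stands for the weights
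\begin{equation}\label{cand}
w_i(t)=w_i^0+\alpha\theta(t)\psi_J,\qquad t\in[t_0,t_f].
\end{equation}
They satisfy Assumption~\ref{a2}, because $\omega+2\alpha\le w_d$, $2k\le s$, and $2k+1\le s$ when $s\ge3$. The sources keep the weights $w^0$.

After $t_0$, the scheme will be fed a continuous measurement $y$ that starts at $x(t_0)$ and solves
\begin{equation}\label{fict}
\dot y_i=v_i+\omega(y_1-y_i)+Y_i(t).
\end{equation}
Here $v$ is the response of the scheme to $y$, and $Y_i=0$ for sources. For receivers, $Y=Y_i$ is chosen below. Define
\[
g_J(t):=\alpha\theta(t)\psi_J^\top\zeta(t),\qquad R_J(t):=\int_{t_0}^t(Y-g_J)\,d\tau .
\]
We call $J$ \emph{$D$-compatible} up to $t$ if $|Y-g_J|\le D$ on $(t_0,t]$, and \emph{$\eta$-compatible} up to $t$ if $|R_J|\le\eta$ on $[t_0,t]$.

\begin{lemma}\label{lem:comp}
Choose for each receiver a candidate that is compatible up to $t\le t_f$, in either sense. Then $y$ is the measurement of a continuation in $\Sp$ with the weights \eqref{cand}. In particular, on $[t_0,t]$,
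\begin{equation}\label{apriori}
\|\bar E^\top y\|_\infty\le3\varepsilon,\qquad\|\bar E^\top v\|_\infty\le2U .
\end{equation}
\end{lemma}
\begin{proof}
For sources, take $x_i=y_i$ and $d_i=n_i=0$. For a $D$-compatible candidate, take $x_i=y_i$, $n_i=0$ and $d_i=Y-g_J$. For an $\eta$-compatible candidate, take $n_i=R_J$, $x_i=y_i-R_J$ and
\[
d_i=f_i(y_i)-f_i(x_i)-R_J\textstyle\sum_jw_{ij},
\]
so that $|d_i|\le(L_f+B)\eta\le D$. No agent is influenced by a receiver, and substitution in \eqref{fict} shows that \eqref{model} holds. By uniqueness, this is the closed-loop solution. Now \eqref{apriori} follows from \eqref{lock} and \eqref{cons}.
\end{proof}

\subsection{Lower bound on the estimation error}

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{a1} and \eqref{regime} hold. Every scheme that achieves $(\varepsilon,U,E)$ on $\Sp$ satisfies
\[
E\ge10^{-7}\sqrt N\min\{\sqrt s\,w_d,\Phi\}.
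\]
\end{proposition}
\begin{proof}
Denote the four terms of \eqref{Phi}, in order, by $\Phi_0,\Phi_a,\Phi_b,\Phi_c$. We treat them separately and skip those that vanish.

\emph{Step 1: the term $\Phi_0$.} Continue after $t_0$ with $w=w^0$ and $d=n=0$, and let $x$ be the resulting state. Put $\alpha:=D/(2\varepsilon)\le w_d/20$. In a second continuation, give each receiver the weight $w_{i1}=\omega+\alpha\theta$ and the disturbance $d_i=-\alpha\theta(x_1-x_i)$. By \eqref{lock}, $|d_i|\le D$. Both continuations produce the same measurement, and hence the same $\hat w(t_f)$. Therefore
\begin{equation}\label{low0}
2E'\ge\alpha\sqrt{N/3}=\Phi_0\sqrt{N/12}.
\end{equation}

\emph{Step 2: parameters for the other terms.} In case $*\in\{a,b,c\}$, put
\[
\rho:=10^{-4}\min\{\sqrt s\,w_d,\Phi_*\},\qquad\alpha:=\rho/\sqrt s .
\]
``Compatible'' means $D$-compatible in case $a$, and $\eta$-compatible in cases $b$ and $c$. Divide $[t_0,t_f]$ into $M:=\lfloor k\ln q/100\rfloor+1$ steps of length $\delta$, with endpoints $\tau_m:=t_0+m\delta$. By \eqref{kq},
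\[
\delta=\frac{2\alpha}{Mw_d'}\le\frac{5000\rho}{\Lambda}.
\]
Let $\gamma:=180\rho U\delta$ in cases $a$ and $b$, and $\gamma:=90\rho\varepsilon$ in case $c$. The choice of $\rho$ gives
\begin{equation}\label{margin}
\begin{aligned}
a:&\quad 6\gamma\le5.4\cdot10^{6}\,\rho^2U/\Lambda\le D,\\
b:&\quad 7\gamma\delta\le3.15\cdot10^{10}\,\rho^3U/\Lambda^2\le\eta,\\
c:&\quad 7\gamma\delta\le3.15\cdot10^{6}\,\rho^2\varepsilon/\Lambda\le\eta .
\end{aligned}
\end{equation}
In cases $a$ and $b$ we also have $\gamma\le U/4$. In case $a$ this follows from \eqref{cons}. In case $b$ it follows from $\rho\le10^{-4}B$, \eqref{cons} and $\gamma^2=180\rho U\gamma\delta\le26\rho U\eta$.

\emph{Step 3: construction of the measurement.} We define $y$ one step at a time, together with a nonempty set $\C_m\subseteq[q]^k$ for each receiver. For $m<M$ we maintain the following properties.
\begin{itemize}
\item[(I1)] Every $J\in\C_m$ is compatible up to $\tau_m$.
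\item[(I2)] The values $R_J(\tau_m)$, $J\in\C_m$, lie in a subinterval of $[-3\gamma\delta,3\gamma\delta]$ of length $\gamma\delta$.
\item[(I3)] In cases $a$ and $b$, the values $g_J(\tau_m)$, $J\in\C_m$, lie in an interval of length $\gamma$.
\end{itemize}
They hold for $\C_0:=[q]^k$, since $R_J(t_0)=g_J(t_0)=0$.

Given $\C_m$, let $\mu$ be the distribution on $\C_m$ provided by Lemma~\ref{lem:ent}. Put $\bar\psi:=\Ex_\mu\psi_J$, $\bar g:=\Ex_\mu g_J$ and $\bar R:=\Ex_\mu R_J(\tau_m)$. On $(\tau_m,\tau_{m+1}]$, choose for each receiver
\begin{equation}\label{Y}
Y(t):=\bar g(t)-\bar R/\delta .
\end{equation}
Then \eqref{fict} is the noise-free closed loop with receiver weights $w_i^0+\alpha\theta\bar\psi$ and disturbances $-\bar R/\delta$. These signals are bounded, so $y$ extends uniquely to $\tau_{m+1}$.

For any vector $\xi$, the quantity $\psi_J^\top\xi$ is a sum of $k$ terms. Each depends on one coordinate of $J$ and is bounded by $3\|\xi\|_\infty$. By Lemma~\ref{lem:ent}(ii), its variance is at most $18k\|\xi\|_\infty^2$. Hence
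\begin{equation}\label{spread}
\Ex_\mu|(\psi_J-\bar\psi)^\top\xi|\le3\sqrt s\,\|\xi\|_\infty .
\end{equation}

\emph{Step 4: most candidates survive the step.} Let $t^*$ be the largest time in $[\tau_m,\tau_{m+1}]$ up to which every receiver has a compatible candidate in its set $\C_m$. It exists by (I1), by finiteness of the sets, and by continuity of $R_J$ and $Y-g_J$ within the step. By Lemma~\ref{lem:comp}, \eqref{apriori} holds on $[t_0,t^*]$.

Consider cases $a$ and $b$. For a source $j$, \eqref{fict} gives $\dot\zeta_j=v_j-v_i-\omega\zeta_j-Y$. By \eqref{Y} and (I2), applied to this step and the earlier ones, almost everywhere on $[t_0,t^*]$,
\[
|\dot\zeta_j|\le2U+3\omega\varepsilon+9k\alpha\varepsilon+3\gamma\le2U+2B\varepsilon+\tfrac34U\le3U .
\]
By \eqref{flat}, $g_J-\bar g=\alpha\theta(\psi_J-\bar\psi)^\top(\zeta-\zeta(t_0))$. Its derivative is $\alpha(\psi_J-\bar\psi)^\top\xi$, with
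\[
\xi=\frac{\zeta-\zeta(t_0)}{t_f-t_0}+\theta\dot\zeta .
\]
Only the source coordinates of $\xi$ enter, and they are bounded by $6U$. Thus \eqref{spread} gives
\[
\Ex_\mu\int_{\tau_m}^{t^*}\Big|\frac d{dt}(g_J-\bar g)\Big|\,dt\le18\rho U\delta=\frac\gamma{10}.
\]
By Markov's inequality and (I3), there is a set $\C'\subseteq\C_m$ with $\mu(\C')\ge9/10$ such that
\begin{equation}\label{sup}
|g_J-\bar g|\le2\gamma\quad\text{on }[\tau_m,t^*],\quad J\in\C'.
\end{equation}
In case $c$, \eqref{apriori} and \eqref{spread} give directly
\[
\Ex_\mu\int_{\tau_m}^{t^*}|g_J-\bar g|\,dt\le9\rho\varepsilon\delta=\frac{\gamma\delta}{10}.
\]
So in all three cases there is $\C'\subseteq\C_m$ with $\mu(\C')\ge9/10$ on which $\int_{\tau_m}^{t^*}|g_J-\bar g|\,dt\le2\gamma\delta$.

For $J\in\C'$ and $t\in[\tau_m,t^*]$, \eqref{Y} yields
\begin{equation}\label{R}
\begin{aligned}
R_J(t)={}&\big(R_J(\tau_m)-\bar R\big)+\frac{\tau_{m+1}-t}\delta\,\bar R\\
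&+\int_{\tau_m}^t(\bar g-g_J)\,d\tau .
\end{aligned}
\end{equation}
By (I2), $|R_J(t)|\le6\gamma\delta$, which is less than $\eta$ in cases $b$ and $c$ by \eqref{margin}. In case $a$, \eqref{sup} and (I2) bound $|\bar g-\bar R/\delta-g_J|$ by $5\gamma<D$ on $[\tau_m,t^*]$. These inequalities are strict and hold for every receiver. If $t^*<\tau_{m+1}$, continuity would extend compatibility beyond $t^*$. Hence $t^*=\tau_{m+1}$, and all members of $\C'$ are compatible up to $\tau_{m+1}$.

If $m=M-1$, put $\C_M:=\C'$. Otherwise, note that \eqref{R} gives $|R_J(\tau_{m+1})|\le3\gamma\delta$ on $\C'$. Split $\C'$ according to this value, using six intervals of length $\gamma\delta$. In cases $a$ and $b$, use \eqref{sup} to split it further according to $g_J(\tau_{m+1})$, using four intervals of length $\gamma$. Let $\C_{m+1}$ be a cell of largest $\mu$-measure. Then (I1)--(I3) hold again, and $\mu(\C_{m+1})\ge0.9/24=3/80$.

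\emph{Step 5: counting.} Let $F$ be the set function of Lemma~\ref{lem:ent}. Parts (i) and (iii) of that lemma give
\begin{align*}
\ln|\C_M|&\ge2F(\C_M)\\
&\ge k\ln q-2(M-1)\ln\tfrac{80}3-2\ln\tfrac{10}9\ge0.6\,k\ln q ,
\end{align*}
where we used $M-1\le k\ln q/100$ and $k\ln q\ge\ln2$. The binary entropy of $1/10$ is less than $0.47$ bits, so a Hamming ball of radius $k/10$ in $[q]^k$ has at most $2^{0.47k}q^{0.1k}\le q^{0.57k}$ points. Therefore $\C_M$ contains candidates $J,J'$ that differ in more than $k/10$ groups. They satisfy $\|\psi_J-\psi_{J'}\|^2\ge k/10$.

Choose such a pair for each receiver. By Lemma~\ref{lem:comp}, we obtain two continuations in $\Sp$ with the same measurement on $[0,t_f]$, and thus the same $\hat w(t_f)$. By \eqref{lock},
\[
2E'\ge\alpha\sqrt{\frac N3\cdot\frac k{10}}\ge\rho\sqrt{\frac N{210}}\ge\frac{\rho\sqrt N}{15}.
\]
Combine this with \eqref{low0}, note that one of the four terms is at least $\Phi/4$, and let $E'\downarrow E$.
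\end{proof}

\begin{remark}
Lower bounds for adaptive sparse sensing are known under Gaussian noise \cite{acd}. Here the perturbation is bounded at every instant, the unknown vector moves, and the sensing vector is the network state, whose size and speed are limited by $\varepsilon$ and $U$. The identity \eqref{flat} ensures that the disagreement already present at $t_0$ does not separate the candidates.
\end{remark}

\subsection{Order-optimal estimation and synchronization}

\begin{theorem}\label{thm}
There are absolute constants $c_1,c_2>0$ with the following property. Let $2\le s\le N-1$, and let Assumptions~\ref{a1}--\ref{a3} and \eqref{regime} hold. Then, with $\Phi$ as in \eqref{Phi},
\[
c_1\min\{\sqrt s\,w_d,\Phi\}\le\frac{E^*(\varepsilon,U)}{\sqrt N}\le c_2\min\{\sqrt s\,w_d,\Phi\}.
\]
The upper bound is attained by the decentralized input \eqref{control} with the update law \eqref{update}, or with $\hat w=0$ if $\Phi>\sqrt s\,w_d$. It holds for each $\limsup\|\tilde w_i\|$ separately. The lower bound remains valid if the weights are known to be nonnegative and, for $s\ge3$, to contain a fixed directed spanning tree.
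\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. If $D=0$, then $\eta=0$ and $\Phi=0$, and Corollary~\ref{cor}(ii) gives $E^*=0$. If $D>0$, use the constant parameters
\begin{equation}\label{tuning}
h=\frac\Phi\Lambda,\qquad a=\min\Big\{\frac\varepsilon2,\frac{Uh}8\Big\},\qquad K=\frac{BU}{16D}.
\end{equation}
By \eqref{regime} and \eqref{cons}, $K\ge4B$ and $D+L_f\eta+Ba\le0.06\,U$. Hence $\beta\le4D/B$. Proposition~\ref{prop:upper} gives
\begin{align*}
\limsup\|z\|_\infty&\le\varepsilon/2+8D/B\le\varepsilon,\\
\limsup\|\bar E^\top v\|_\infty&\le U/4+10KD/B\le U .
\end{align*}
Moreover, $\nu\le10D+2\eta/h$ and $LP\le(C_0+1)\Lambda$. Each $\limsup\|\tilde w_i\|$ is therefore at most
\[
28\Big(10D+\frac{2\eta}h\Big)\Big(\frac2\varepsilon+\frac8{Uh}\Big)+22(C_0+1)\Lambda h .
\]
Since $h=\Phi/\Lambda$, each of $D/\varepsilon$, $D/(Uh)$, $\eta/(Uh^2)$, $\eta/(\varepsilon h)$ and $\Lambda h$ is at most $\Phi$. The bound is thus at most an absolute constant times $\Phi$. The estimate $\hat w=0$ gives $\|\tilde w_i\|\le\sqrt s\,w_d$ with the same input. Finally, $\|\tilde w\|\le\sqrt N\max_i\|\tilde w_i\|$.
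\end{proof}

\section{Examples}\label{sec:ex}

We illustrate Theorem~\ref{thm} analytically; no simulations are reported. Throughout, \eqref{regime} holds and $\Phi\le\sqrt s\,w_d$.

Suppose first that $\eta=0$ and $D>0$. The optimal error per agent, $E^*/\sqrt N$, is of order
\[
\frac D\varepsilon+s^{3/4}\sqrt{\frac{w_d'D\ln(\e N/s)}U}.
\]
Let $\varepsilon_*:=\sqrt{DU/\Lambda}$. For $\varepsilon\le\varepsilon_*$ the first term dominates, and the product of the tolerance and the optimal error is of order $D$. This is a conflict of the kind observed numerically in \cite{source}. For $\varepsilon\ge\varepsilon_*$ the conflict disappears. A larger disagreement takes too long to produce with the available input, and the weights move in the meantime. Accordingly, the amplitude in \eqref{tuning} stays of order $\varepsilon_*$. The second term grows like $\sqrt{\ln N}$ for fixed $s$, and like $N^{3/4}$ for $s=N-1$.

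With noise, a larger tolerance gives no improvement in order once
\[
\varepsilon\ge(DU/\Lambda)^{1/2}+(\eta U^2/\Lambda)^{1/3}.
\]
If $D=(B+L_f)\eta\to0$ with all other parameters fixed, the optimal error per agent is of order $(\Lambda^2\eta/U)^{1/3}$. In this limit the exponent $1/3$ cannot be improved by any scheme.

\section{Conclusions}\label{sec:conc}

For fully actuated scalar agents with known Lipschitz dynamics, and in the regime \eqref{regime}, we determined the order of the best topology estimation error compatible with a synchronization tolerance and an input budget. Its dependence on the network size, in-degree, drift rate, disturbance and noise is sharp up to absolute constants, and a decentralized scheme attains it. The constants were not optimized and are far apart. The tuning \eqref{tuning} uses the bounds in the assumptions. Randomized schemes, networks in which only some agents are actuated, and the optimal error outside \eqref{regime} remain open.

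\appendix
\section*{Weakly correlated distributions on a set of candidates}

For a distribution $\mu$ on $[q]^k$ with marginals $\mu_1,\dots,\mu_k$, let
\[
F(\mu):=H(\mu)-\frac12\sum_{b=1}^kH(\mu_b),
\]
where $H$ is the Shannon entropy in nats. For nonempty $\C\subseteq[q]^k$, let $F(\C)$ be the maximum of $F(\mu)$ over the distributions supported in $\C$. It exists by compactness.

Giving up entropy to remove correlations is the theme of \cite{austin,eldan}, and restoring a regularity property after each query is the density-restoring idea of \cite{gpw}. Passing from an entropy inequality to a variance inequality is standard; see \cite{anari}. We prove the form that is needed here.

\begin{lemma}\label{lem:ent}
Let $\mu$ attain $F(\C)$. Then:

(i) $F(\C)\le\frac12\ln|\C|$, and $F([q]^k)=\frac12k\ln q$.

(ii) For all functions $\phi_1,\dots,\phi_k:[q]\to\mathbb R$,
\[
\Var_\mu\Big(\sum_b\phi_b(J_b)\Big)\le2\sum_b\Var_\mu\phi_b(J_b).
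\]

(iii) If $\C'\subseteq\C$ and $\mu(\C')>0$, then $F(\C')\ge F(\C)+\ln\mu(\C')$.
\end{lemma}
\begin{proof}
By subadditivity of entropy, $F(\mu)\le H(\mu)/2\le\frac12\ln|\C|$. The uniform distribution on $[q]^k$ gives equality. This proves (i).

On the support of $\mu$, put $G(J):=-\ln\mu(J)+\frac12\sum_b\ln\mu_b(J_b)$. Write $\KL$ for relative entropy. Every distribution $\mu'$ on that support satisfies
\[
F(\mu')=-\KL(\mu'\|\mu)+\frac12\sum_b\KL(\mu_b'\|\mu_b)+\Ex_{\mu'}G .
\]
Take $\mu'=(1+tS)\mu$, where $\Ex_\mu S=0$ and $|t|$ is small. The relative entropies are $O(t^2)$, so maximality of $\mu$ forces $\Ex_\mu[SG]=0$. Since $S$ is arbitrary, $G$ is constant, with value $F(\mu)$. Therefore, for every $\mu'$ on the support of $\mu$,
\begin{equation}\label{bregman}
F(\mu')-F(\mu)=-\KL(\mu'\|\mu)+\frac12\sum_b\KL(\mu_b'\|\mu_b)\le0 .
\end{equation}
For $\mu'=\mu(\cdot\,|\,\C')$ we have $\KL(\mu'\|\mu)=-\ln\mu(\C')$, and the marginal terms are nonnegative. This proves (iii).

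For (ii), center the $\phi_b$, put $S:=\sum_b\phi_b(J_b)$ and $S_b:=\Ex_\mu[S\,|\,J_b]$, and take $\mu'=(1+tS)\mu$. Then $\mu_b'=(1+tS_b)\mu_b$. The terms of order $t^2$ in \eqref{bregman} give $\sum_b\Ex_\mu S_b^2\le2\,\Ex_\mu S^2$. By the Cauchy--Schwarz inequality,
\[
\Ex_\mu S^2=\sum_b\Ex_\mu[\phi_bS_b]\le\Big(\sum_b\Ex_\mu\phi_b^2\Big)^{1/2}\big(2\,\Ex_\mu S^2\big)^{1/2},
\]
which is (ii).
\end{proof}

\end{document}
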